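# How Much Do Update Order and Splitting Matter in Primal-Dual Algorithms for Two-Block Convex Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare three methods on the same linearly constrained convex problem with two blocks: the proximal alternating direction method (ADM) in each of its two update orders, and a matching proximal augmented Lagrangian method that minimizes over both blocks jointly. The penalty is fixed, the multiplier step is the standard one, and the proximal matrices are positive semidefinite. No smoothness or error bound is assumed. The primal-dual algorithm of Ma, Ni, Zhu, and Yu and the method it was tested against turn out to be the two orders. We prove that the three methods, started from a common iterate, remain forever within a universal multiple of the length of the step that produced it. Consequently, if one of them reduces its residual by a factor $\epsilon\le 1/2$ within $K\ge2$ iterations from every start, the others need $O(K+K\log(1/\epsilon)/\log K)$ iterations. For an exchange of order, this bound is sharp when $K$ is large and $2^{-K/4}\le\epsilon\le1/K$. In particular, there are strongly convex problems with Lipschitz gradients on which the worst-case asymptotic rate of classical ADM is at most $5/8$ in one order and arbitrarily close to $1$ in the other.

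## 1. Introduction

The subject of this paper is the model

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b, \tag{1}$$

with $A\in\Re^{m\times n}$, $B\in\Re^{m\times p}$, and $b\in\Re^m$. The functions $f$ and $g$ are closed, proper, and convex, so they may include set constraints. For a penalty $\beta>0$, put

$$\mathcal L_\beta(x,y;\lambda)=f(x)+g(y)-\lambda^T(Ax+By-b)+\frac\beta2\|Ax+By-b\|^2. \tag{2}$$

The augmented Lagrangian method (ALM) and its proximal version [2] minimize (2) over $(x,y)$ jointly, which is usually expensive. The alternating direction method (ADM, also called ADMM [3]) treats one block at a time. The alternating proximal gradient method (APGM) [4] also linearizes both subproblems, so that it needs only matrix-vector products and proximal operators.

Ma, Ni, Zhu, and Yu [1] proposed a customized proximal point algorithm (CPPA) with the same cost per iteration:

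$$\begin{aligned}
x^{k+1}&=\mathbf{prox}_{f/r}\left(x^k+\tfrac1rA^T\mu^k\right),\\
\hat y^{k+1}&=\mathbf{prox}_{g/s}\left(\hat y^k+\tfrac1sB^T\left[\mu^k-\beta\left(A(2x^{k+1}-x^k)+B\hat y^k-b\right)\right]\right),\\
\mu^{k+1}&=\mu^k-\beta\left(A(2x^{k+1}-x^k)+B\hat y^{k+1}-b\right),
\end{aligned}\tag{3}$$

where $r>\beta\|A^TA\|$ and $s>\beta\|B^TB\|$. They proved convergence and compared CPPA with APGM numerically, and neither method won throughout. Section 3 shows that CPPA is APGM with the blocks visited in the opposite order. This raises two questions about a *given* problem. How much can the order change the speed? How much is lost by using an implementable method instead of joint minimization?

The order is often regarded as immaterial for the convergence rate; see [5, Section 4]. Yan and Yin [6] and Bauschke and Moursi [7] identified the iterates of the two orders in cases where one proximal operator is affine. Nguyen, Suh, Jiang, and Ma [8] found that the two orders of Douglas-Rachford splitting have the same worst-case rate over a class of problems. These results do not compare the orders on an individual problem with general $f$ and $g$.

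Concerning the second question, ADM and CPPA are themselves proximal point methods [1, 9], but for a different operator or metric than the joint method. Eckstein and Yao [10] caution against viewing ADM as an approximate ALM. Chen, Li, Sun, and Toh [11] proved an equivalence with an inexact proximal ALM for a class of problems with special structure. One can also pass from a linear rate for one method to an error bound [12], and from there to a rate for another method. That route squares the iteration count and does not relate the iterates.

We obtain three results for the schemes of Section 3, which include ADM, APGM, and CPPA.

1. The two orders and a matching proximal ALM, started from a common iterate, stay within a bounded number of initial step lengths of one another for all time. Their steps differ by a square-summable sequence (Theorem 9). The constant is universal.
2. On each problem, a guarantee of $K\ge2$ iterations for a residual reduction $\epsilon\le1/2$, valid from all starting points, transfers to the other methods as $O(K+K\log(1/\epsilon)/\log K)$. A local version holds too (Theorem 11). Locally uniform polynomial rates transfer with the same exponent and asymptotic constant (Corollary 12).
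3. For an exchange of order, the logarithmic term is necessary and has the right size when $K$ is large and $2^{-K/4}\le\epsilon\le1/K$ (Theorem 13 and Corollary 14).

Section 2 collects preliminaries, and Section 3 describes the algorithms. Section 4 proves the comparison theorems. Section 5 constructs the problems that separate the two orders, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Differences and Subgradient Inequalities

We write $\|a\|_P^2=a^TPa$ and $\Delta a^k=a^k-a^{k-1}$. Higher differences are denoted by $\Delta^2$ and $\Delta^3$. For every sequence,

$$2\langle a^k,\Delta a^k\rangle=\|a^k\|^2-\|a^{k-1}\|^2+\|\Delta a^k\|^2. \tag{4}$$

Besides the monotonicity of subdifferentials, we need one instance of their cyclic monotonicity.

**Lemma 1.** *If $\eta_i\in\partial g(y_i)$ and $\bar\eta_i\in\partial g(\bar y_i)$ for $i=1,2$, then*

$$\langle y_1-y_2,\bar\eta_1-\bar\eta_2\rangle\ge-\sum_{i=1}^2\langle\eta_i-\bar\eta_i,y_i-\bar y_i\rangle .$$

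*Proof.* Add the four inequalities $g(\bar y_i)\ge g(y_i)+\langle\eta_i,\bar y_i-y_i\rangle$ and $g(y_{3-i})\ge g(\bar y_i)+\langle\bar\eta_i,y_{3-i}-\bar y_i\rangle$, $i=1,2$. □

### 2.2. Reflected Proximal Operators

Let $\mathbf{prox}_f(a)$ be the minimizer of $f+\frac12\|\cdot-a\|^2$, and let $R_f=2\,\mathbf{prox}_f-I$. The next lemma is a form of Moreau's characterization of proximal operators [13].

**Lemma 2.** *If $\nabla\varphi$ is $\sigma$-Lipschitz with $\sigma<1$, then $\nabla\varphi=R_f$ for a strongly convex function $f$ with Lipschitz gradient.*

*Proof.* The function $F=\frac14\|\cdot\|^2+\frac12\varphi$ is $\frac{1-\sigma}2$-strongly convex and has a $\frac{1+\sigma}2$-Lipschitz gradient. Hence $f=F^*-\frac12\|\cdot\|^2$ is $\frac{1-\sigma}{1+\sigma}$-strongly convex and has a Lipschitz gradient. Moreover, $\mathbf{prox}_f=\nabla F$. □

## 3. The Algorithms

### 3.1. Assumption

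**Assumption 3.** The penalty $\beta>0$ and the symmetric matrices $P,Q\succeq0$ are fixed. The matrices $P+\beta A^TA$ and $Q+\beta B^TB$ are positive definite.

This assumption holds throughout. Its last part serves only to make every subproblem uniquely solvable.

### 3.2. Motivation

Given a sequence generated by (3), define for $k\ge1$

$$y^k=\hat y^{k-1},\qquad \lambda^k=\mu^{k-1}-\beta A(x^k-x^{k-1}).$$

Then $\mu^{k-1}-\beta A(2x^k-x^{k-1})=\lambda^k-\beta Ax^k$, and so $\mu^k=\lambda^k-\beta(Ax^k+By^{k+1}-b)$. Thus (3) becomes

$$\begin{aligned}
y^{k+1}&=\mathbf{prox}_{g/s}\left(y^k+\tfrac1sB^T[\lambda^k-\beta(Ax^k+By^k-b)]\right),\\
x^{k+1}&=\mathbf{prox}_{f/r}\left(x^k+\tfrac1rA^T[\lambda^k-\beta(Ax^k+By^{k+1}-b)]\right),\\
\lambda^{k+1}&=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b).
\end{aligned}$$

This is APGM with $y$ updated first. The substitution is the familiar one between primal-dual methods and linearized ADM [14, 15].

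### 3.3. Description of the Algorithms

Each scheme below computes $(x^k,y^k)$ from $w^{k-1}=(x^{k-1},y^{k-1},\lambda^{k-1})$ and then sets

$$\lambda^k=\lambda^{k-1}-\beta(Ax^k+By^k-b).$$

**Scheme X** ($x$ first):

$$\begin{aligned}x^k&=\arg\min_x\ \mathcal L_\beta(x,y^{k-1};\lambda^{k-1})+\tfrac12\|x-x^{k-1}\|_P^2,\\ y^k&=\arg\min_y\ \mathcal L_\beta(x^k,y;\lambda^{k-1})+\tfrac12\|y-y^{k-1}\|_Q^2.\end{aligned}$$

**Scheme Y** ($y$ first):

$$\begin{aligned}y^k&=\arg\min_y\ \mathcal L_\beta(x^{k-1},y;\lambda^{k-1})+\tfrac12\|y-y^{k-1}\|_Q^2,\\ x^k&=\arg\min_x\ \mathcal L_\beta(x,y^k;\lambda^{k-1})+\tfrac12\|x-x^{k-1}\|_P^2.\end{aligned}$$

**Scheme J** (joint minimization):

$$(x^k,y^k)=\arg\min_{x,y}\ \mathcal L_\beta(x,y;\lambda^{k-1})+\tfrac12\|x-x^{k-1}\|_{P+\beta A^TA}^2+\tfrac12\|y-y^{k-1}\|_Q^2 .$$

**Remark 4.** For $P=Q=0$, Schemes X and Y are the two orders of classical ADM. For $P=rI-\beta A^TA$ and $Q=sI-\beta B^TB$, they are APGM and CPPA. If in addition $B=-I$, $b=0$, and $s=\beta$, then (3) is the Chambolle-Pock method [14]. Scheme J is then the exact proximal point method for the same saddle-point problem with the same step sizes.

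A *run* is a sequence $w^0,w^1,\dots$ generated by one scheme. Its *states* and *step lengths* are

$$z^k=\left(P^{1/2}x^k,\ Q^{1/2}y^k,\ \sqrt\beta\,t^k,\ \lambda^k/\sqrt\beta\right),\qquad\delta_k=\|\Delta z^k\|,$$

where $t^k=b-By^k$ for X and $t^k=Ax^k$ for Y and J. The two definitions of $t^k$ agree at feasible points.

Multiplying $A,B,b$ by $\sqrt\beta$ and dividing $\lambda$ by $\sqrt\beta$, we may take $\beta=1$ in all proofs. Put $u^k=Ax^k$ and $v^k=By^k-b$. The optimality conditions of a step are

$$\begin{aligned}
\xi^k&:=A^T(\lambda^k+\pi^k)-P\Delta x^k\in\partial f(x^k),\\
\eta^k&:=B^T(\lambda^k+\kappa^k)-Q\Delta y^k\in\partial g(y^k),\\
\Delta\lambda^k&=-(u^k+v^k),
\end{aligned}\tag{5}$$

with the following entries.

| Scheme | $\pi^k$ | $\kappa^k$ | $t^k$ |
|---|---|---|---|
| X | $\Delta v^k$ | $0$ | $-v^k$ |
| Y | $0$ | $\Delta u^k$ | $u^k$ |
| J | $-\Delta u^k$ | $0$ | $u^k$ |

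In every case,

$$\delta_k^2=\|\Delta x^k\|_P^2+\|\Delta y^k\|_Q^2+\|\pi^k\|^2+\|\kappa^k\|^2+\|\Delta\lambda^k\|^2. \tag{6}$$

Thus $\delta_k$ measures the violation of the saddle-point conditions $A^T\lambda\in\partial f(x)$, $B^T\lambda\in\partial g(y)$, $Ax+By=b$. We also call it the *residual*.

## 4. Global Comparison

We first study consecutive steps, then pairs of runs, and finally iteration counts. Part (i) of the next lemma is known (see [2, 16, 17]), and we include its short proof.

**Lemma 5.** *(i) Along every run, $\delta_1\ge\delta_2\ge\cdots$. Along a run of J, moreover, $\sum_{k\ge2}\|\Delta^2z^k\|^2\le\delta_1^2$.*

*(ii) If a step of one scheme, of length $\delta_0$, is followed by a step of any scheme, of length $\delta_1$, then $\delta_1\le4\delta_0$.*

*Proof.* For two consecutive steps, (5) and monotonicity give

$$\begin{aligned}&\langle\Delta\lambda^k,\Delta u^k+\Delta v^k\rangle+\langle\Delta\pi^k,\Delta u^k\rangle+\langle\Delta\kappa^k,\Delta v^k\rangle\\&\qquad\ge\langle P\Delta^2x^k,\Delta x^k\rangle+\langle Q\Delta^2y^k,\Delta y^k\rangle,\end{aligned}\tag{7}$$

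and $\Delta u^k+\Delta v^k=-\Delta^2\lambda^k$.

(i) For J, (7) reads $\langle\Delta z^k,\Delta^2z^k\rangle\le0$. By (4), $\delta_k^2+\|\Delta^2z^k\|^2\le\delta_{k-1}^2$. For X, (7) reads

$$\langle\Delta z^k,\Delta^2z^k\rangle\le-\langle\Delta^2v^k,\Delta^2\lambda^k\rangle.$$

The right side is at most $\frac12\|\Delta^2z^k\|^2$, so $\delta_k\le\delta_{k-1}$. Scheme Y is symmetric.

(ii) Take $k=1$ and put $h=\Delta u^1+\Delta v^1$, so that $\Delta\lambda^1=\Delta\lambda^0-h$. Let

$$\Sigma^2=\|h\|^2+\|\Delta u^1\|^2+\|\Delta v^1\|^2+\|\Delta x^1\|_P^2+\|\Delta y^1\|_Q^2 .$$

By (6), (7), and the Cauchy-Schwarz inequality,

$$\|h\|^2-\langle\pi^1,\Delta u^1\rangle-\langle\kappa^1,\Delta v^1\rangle+\|\Delta x^1\|_P^2+\|\Delta y^1\|_Q^2\le\delta_0\Sigma .$$

The first three terms sum to $\frac12(\|h\|^2+\|\Delta u^1\|^2+\|\Delta v^1\|^2)$ for X and Y, and to $\|h\|^2+\|\Delta u^1\|^2$ for J. In each case the left side is at least $\Sigma^2/3$. Hence $\delta_1\le\Sigma+\|\Delta\lambda^0\|\le4\delta_0$. □

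Applying monotonicity only to the block updated last, and then (4), we also have for $k\ge2$

$$\begin{aligned}2\langle\Delta v^k,\Delta\lambda^k\rangle&\ge\|\Delta y^k\|_Q^2-\|\Delta y^{k-1}\|_Q^2&&\text{along X},\\ 2\langle\Delta u^k,\Delta\lambda^k\rangle&\ge\|\Delta x^k\|_P^2-\|\Delta x^{k-1}\|_P^2&&\text{along Y}.\end{aligned}\tag{8}$$

Now take two runs and mark the second with bars. Put $e^k=z^k-\bar z^k$, $d^k=t^k-\bar t^k$, and

$$M_k=\langle\xi^k-\bar\xi^k,x^k-\bar x^k\rangle+\langle\eta^k-\bar\eta^k,y^k-\bar y^k\rangle .$$

Both terms of $M_k$ are nonnegative. Substituting (5) gives, for $k\ge1$,

$$M_k+\langle e^k,\Delta e^k\rangle=\langle d^k,\Delta d^k\rangle+\langle\pi^k-\bar\pi^k,u^k-\bar u^k\rangle+\langle\kappa^k-\bar\kappa^k,v^k-\bar v^k\rangle. \tag{9}$$

**Theorem 6 (mutual contraction of the two orders).** *Let $\{w^k\}$ be any run of X and $\{\bar w^k\}$ any run of Y. Set*

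$$V_k=\|e^k\|^2+\|\Delta y^k\|_Q^2+\|\Delta\bar x^k\|_P^2 .$$

*Then $V_k\le V_{k-1}-\|\Delta e^k\|^2$ for all $k\ge2$.*

*Proof.* Here $d^k=-v^k-\bar u^k$, so $u^k-\bar u^k=d^k-\Delta\lambda^k$ and $v^k-\bar v^k=-d^k+\Delta\bar\lambda^k$. Also $\pi^k-\bar\pi^k=\Delta v^k$ and $\kappa^k-\bar\kappa^k=-\Delta\bar u^k$. The terms containing $d^k$ on the right of (9) cancel, leaving

$$M_k+\langle e^k,\Delta e^k\rangle=-\langle\Delta v^k,\Delta\lambda^k\rangle-\langle\Delta\bar u^k,\Delta\bar\lambda^k\rangle .$$

The assertion follows from $M_k\ge0$, (4), and (8). □

For classical ADM, the theorem says that

$$\beta\|A\bar x^k+By^k-b\|^2+\beta^{-1}\|\lambda^k-\bar\lambda^k\|^2,\qquad k\ge1,$$

never increases. When the second run rests at a saddle point, this is the standard contraction inequality [3, Appendix A]. Theorem 6 allows the saddle point to be replaced by any run of the opposite order.

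For the joint method, a cross term remains. We control it by comparing iterates at different times, an idea that goes back to Crandall and Liggett [18], together with Lemma 1.

**Theorem 7 (split and joint minimization).** *Let $\{w^k\}$ be any run of Y and $\{\bar w^k\}$ any run of J. Put $\delta=\max\{\delta_1,\bar\delta_1\}$. Then, for every $T\ge2$,*

$$\|e^T\|^2+\frac12\sum_{k=2}^T\|\Delta e^k\|^2\le\|e^1\|^2+74\,\delta^2 .$$

*Proof.* Unmarked sums run over $2\le k\le T$. Let $E^2=\sum\|\Delta e^k\|^2$. By Lemma 5, all steps of both runs have length at most $\delta$, and

$$\Big(\sum\|\Delta^2\bar z^k\|^2\Big)^{1/2}\le\delta,\qquad\Big(\sum_{k=3}^T\|\Delta^2z^k\|^2\Big)^{1/2}\le\delta+2E. \tag{10}$$

The second bound uses $\Delta^2z^k=\Delta^2\bar z^k+\Delta e^k-\Delta e^{k-1}$.

In (9) we now have $d^k=u^k-\bar u^k$ and $v^k-\bar v^k=-d^k-\Delta\lambda^k+\Delta\bar\lambda^k$, while $\pi^k-\bar\pi^k=\Delta\bar u^k$ and $\kappa^k-\bar\kappa^k=\Delta u^k$. The right side of (9) is therefore $\langle\Delta u^k,\Delta\bar\lambda^k-\Delta\lambda^k\rangle$. For $k\ge2$, define

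$$c_k:=\langle\Delta y^k,\Delta\bar\eta^k\rangle=-\langle\Delta u^k+\Delta^2\lambda^k,\Delta\bar\lambda^k\rangle-\langle Q\Delta y^k,\Delta^2\bar y^k\rangle .$$

Then $|c_k|\le5\delta^2$, and

$$M_k+\langle e^k,\Delta e^k\rangle=-\langle\Delta u^k,\Delta\lambda^k\rangle-\langle Q\Delta y^k,\Delta^2\bar y^k\rangle-\langle\Delta^2\lambda^k,\Delta\bar\lambda^k\rangle-c_k. \tag{11}$$

We bound the sums of the four terms on the right.

*First term.* By (8), its sum is at most $\delta^2/2$.

*Second term.* Write $\Delta y^k=\Delta\bar y^k+\Delta(y^k-\bar y^k)$. By (4) and (10),

$$-\sum\langle Q\Delta y^k,\Delta^2\bar y^k\rangle\le\tfrac12\delta^2+E\delta .$$

*Third term.* Put $a^k=\Delta\lambda^k-\Delta\bar\lambda^k$, so that $\|a^k\|\le\|\Delta e^k\|\le2\delta$. Summation by parts gives

$$\sum\langle\Delta a^k,\Delta\bar\lambda^k\rangle=\langle a^T,\Delta\bar\lambda^T\rangle-\langle a^1,\Delta\bar\lambda^2\rangle-\sum_{k=2}^{T-1}\langle a^k,\Delta^2\bar\lambda^{k+1}\rangle,$$

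where the superscript $T$ is the iteration index. The absolute value of this expression is at most $4\delta^2+E\delta$. By (4), $-\sum\langle\Delta^2\bar\lambda^k,\Delta\bar\lambda^k\rangle\le\delta^2/2$. Hence

$$-\sum\langle\Delta^2\lambda^k,\Delta\bar\lambda^k\rangle\le\tfrac92\delta^2+E\delta .$$

*Fourth term.* For $k\ge4$, the parallelogram identity and Lemma 1 give

$$\begin{aligned}2(c_k+c_{k-1})&=\langle y^k-y^{k-2},\bar\eta^k-\bar\eta^{k-2}\rangle+\langle\Delta^2y^k,\Delta^2\bar\eta^k\rangle\\&\ge-M_k-M_{k-2}+\langle\Delta^2y^k,\Delta^2\bar\eta^k\rangle .\end{aligned}$$

By (5),

$$\langle\Delta^2y^k,\Delta^2\bar\eta^k\rangle=-\langle\Delta^2u^k+\Delta^3\lambda^k,\Delta^2\bar\lambda^k\rangle-\langle Q\Delta^2y^k,\Delta^3\bar y^k\rangle .$$

Each third difference is a difference of two second differences. So (10) bounds the sum of the absolute values over $4\le k\le T$ by $5\delta(\delta+2E)$. For $T\ge3$,

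$$\sum c_k=c_2+\tfrac12(c_3+c_T)+\tfrac12\sum_{k=4}^T(c_k+c_{k-1}).$$

Therefore

$$-\sum c_k\le10\delta^2+\tfrac12\sum M_k+\tfrac54\delta(\delta+2E),$$

which also holds for $T=2$.

Now sum (11), apply (4), and discard the remaining $\frac12\sum M_k\ge0$ on the left. After doubling, we obtain

$$\|e^T\|^2+E^2\le\|e^1\|^2+\tfrac{67}2\delta^2+9E\delta .$$

Since $9E\delta\le\frac12E^2+\frac{81}2\delta^2$, the theorem follows. □

**Remark 8.** Theorem 7 fails, whatever the constant, for general monotone operators. On $\mathbb C=\Re^2$, take $A=I$, $B=-I$, $b=0$, and $P=Q=0$. In (5), replace $\partial f$ and $\partial g$ by multiplication by $i$ and $-i(1-\epsilon)$. Both schemes have runs $w^k=(1+i\omega)^{-k}w^0$ with $x^0=1$, where

$$\omega(1-\epsilon)=\epsilon-\omega\ \text{ for Y},\qquad\omega(1-\omega)(1-\epsilon)=\epsilon-\omega\ \text{ for J}.$$

The small roots are $\epsilon/2+O(\epsilon^2)$ and differ by $\epsilon^2/8+O(\epsilon^3)$. Thus $\|e^1\|$ and $\delta$ are $O(\epsilon)$. At $k=\lfloor\epsilon^{-2}\rfloor$, however, $|x^k-\bar x^k|$ tends to $e^{-1/8}|1-e^{i/8}|>0$ as $\epsilon\to0$.

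We can now state the main comparison. It does not require (1) to have a solution.

**Theorem 9.** *Let $w^0$ be the result of a step of length $\delta_0$ of any of the schemes X, Y, J. Run all three schemes from $w^0$. Any two of these runs satisfy*

$$\sup_{k\ge0}\|z^k-\bar z^k\|\le64\,\delta_0,\qquad\Big(\sum_{k\ge1}\|\Delta z^k-\Delta\bar z^k\|^2\Big)^{1/2}\le64\,\delta_0. \tag{12}$$

*In particular,*

$$\delta_{k+j}\le\bar\delta_{k+1}+\frac{64\,\delta_0}{\sqrt j}\qquad(k\ge0,\ j\ge1). \tag{13}$$

*Proof.* By Lemma 5, each first step has length at most $4\delta_0$. So $\|\Delta e^1\|\le8\delta_0$ for every pair. The initial states of Y and J coincide, and that of X differs from them by $\|u^0+v^0\|\le\delta_0$.

For X and Y, we get $V_1\le(81+32)\delta_0^2$. By Theorem 6, both quantities in (12) are at most $\sqrt{113+64}\,\delta_0$.

For Y and J, the right side in Theorem 7 is at most $(64+74\cdot16)\delta_0^2=1248\,\delta_0^2$. Both quantities are then at most $\sqrt{2496+64}\,\delta_0$.

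Since $\sqrt{177}+\sqrt{2560}<64$, the triangle inequality covers the remaining pair.

By (12), some $i\in\{k+1,\dots,k+j\}$ satisfies $\delta_i\le\bar\delta_i+64\delta_0/\sqrt j$. Both residual sequences are nonincreasing, which gives (13). □

**Definition 10.** Fix a saddle point with state $z^*$. A run is *$R$-local* if $\|z^k-z^*\|\le R$ for all $k\ge0$. We allow $R=\infty$, in which case all runs count and no saddle point is needed. For a scheme $S$, let

$$\rho_S(k;R)=\sup\frac{\delta_{k+1}}{\delta_1},\qquad N_S(\epsilon;R)=\inf\{k:\rho_S(k;R)\le\epsilon\}.$$

The supremum is over the $R$-local runs of $S$ with $\delta_1>0$, and it is zero if there are none. We omit $R$ when it is infinite.

These quantities refer to one fixed problem. A tail of an $R$-local run is $R$-local, so $\rho_S(\cdot\,;R)$ is submultiplicative. By Lemma 5, it is nonincreasing and at most $1$.

**Theorem 11.** *Let $S$ and $S'$ be any two of the schemes, and let $R\in(0,\infty]$. For $k\ge0$ and $j\ge1$,*

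$$\rho_S(k+2j;R)\le\rho_{S'}(k;129R)+\frac{128}{\sqrt j}. \tag{14}$$

*Suppose that $0<\epsilon\le1/2$ and $N_{S'}(\epsilon;129R)\le K$ for an integer $K\ge2$. Then, with a universal constant $C$,*

$$N_S((1+\gamma)\epsilon;R)\le K+\frac{C}{\gamma^2\epsilon^2}\qquad(0<\gamma\le1), \tag{15}$$

$$N_S(\epsilon;R)\le CK\left(1+\frac{\ln(1/\epsilon)}{\ln K}\right). \tag{16}$$

*Proof.* Take an $R$-local run of $S$, renumbered to start at $w^{-1}$. Then $\delta_0\le2R$. By (12), the run of $S'$ from $w^0$ is $129R$-local. Applying (13) in both directions, we find

$$\bar\delta_j\le\delta_0+\frac{64\delta_0}{\sqrt j},\qquad\delta_{k+2j}\le\bar\delta_{k+j}+\frac{64\delta_0}{\sqrt j}.$$

Together with $\bar\delta_{k+j}\le\rho_{S'}(k;129R)\,\bar\delta_j$, these prove (14). The choice $j=\lceil(128/(\gamma\epsilon))^2\rceil$ gives (15).

For (16), take $j=2^{18}K$ and put $\theta=\max\{\epsilon,1/(2\sqrt K)\}\le1/2$. By (14),

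$$\rho_S\big((2^{19}+1)K;R\big)\le\tfrac32\theta\le\theta^{1/3}.$$

By submultiplicativity, $\lceil3\ln(1/\epsilon)/\ln(1/\theta)\rceil$ such rounds reach the factor $\epsilon$. This number is at most $4+6\ln(1/\epsilon)/\ln K$. □

The additive term in (15) does not depend on the problem. At fixed accuracy, and with a fixed slack $\gamma$, changing the order or splitting the joint subproblem costs only a bounded number of extra iterations, however large $K$ is.

**Corollary 12.** *Let $R,c,q>0$. Suppose that every $R$-local run of $S'$ satisfies $\bar\delta_k\le ck^{-q}$ for all $k\ge1$. Then every run of $S$ with $z^k\to z^*$ satisfies*

$$\limsup_{k\to\infty}k^q\delta_k\le c .$$

*Proof.* Fix $\gamma\in(0,1/2)$ and put $j=\lceil\gamma k\rceil$. For large $k$, (12) shows that the run of $S'$ from $w^j$ is $R$-local. By (13),

$$\delta_k\le c(k-2j+1)^{-q}+64\delta_j/\sqrt j .$$

Thus $a_k=k^q\delta_k$ satisfies $a_k\le c(1-2\gamma)^{-q}+o(1)+o(1)\,a_j$, with $j<k$. By induction, $\{a_k\}$ is bounded. Hence $\limsup a_k\le c(1-2\gamma)^{-q}$, and we let $\gamma\to0$. □

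## 5. Problems on Which the Order Matters

In this section, $A=I$, $B=-I$, $b=0$, and $\beta=1$. Let first $P=Q=0$. We use the Douglas-Rachford form of ADM [9]. For $k\ge1$, direct substitution gives

$$\begin{aligned}
\text{X:}&\quad\zeta^k=y^k-\lambda^k,&&y^k=\mathbf{prox}_g\zeta^k,&&\zeta^{k+1}=\tfrac12(\zeta^k+R_fR_g\zeta^k),\\
\text{Y:}&\quad\zeta^k=x^k+\lambda^k,&&x^k=\mathbf{prox}_f\zeta^k,&&\zeta^{k+1}=\tfrac12(\zeta^k+R_gR_f\zeta^k).
\end{aligned}\tag{17}$$

Conversely, any $\zeta^0$ defines a start for which (17) holds from $k=0$. Along Y, $2\delta_k^2=\|\Delta\zeta^k\|^2+\|R_f\zeta^k-R_f\zeta^{k-1}\|^2$. Since $R_f$ is nonexpansive,

$$\|\Delta\zeta^k\|/\sqrt2\le\delta_k\le\|\Delta\zeta^k\|\qquad(k\ge2). \tag{18}$$

The construction exploits the position of the averaging in (17). A signal travels along a chain of $\ell$ coordinates. At the end of the chain, $R_f$ places it on the boundary of a circular cone, where $R_g$ annihilates it. In the other order, an averaging takes place between these two operations. It moves a rotating signal slightly into the cone, so that part of the signal returns to the chain.

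**Theorem 13.** *For every sufficiently large $\ell$, there are strongly convex functions $f,g$ on $\Re^{2\ell+3}$ with Lipschitz gradients such that classical ADM satisfies, for all $k\ge1$,*

$$\rho_{\rm Y}(k)\le3\cdot4^\ell\left(\frac58\right)^k,\qquad\rho_{\rm X}(k)\ge\left(1-\frac{3\ln\ell}{\ell}\right)^k .$$

*Proof.* **Step 1: the functions.** Write $\zeta=(a_1,\dots,a_\ell,c,\tau)\in\mathbb C^\ell\times\mathbb C\times\Re$, with the real inner product. Fix a $C^2$ function $\chi$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. For $a,c\in\mathbb C$, define

$$\Phi(a,c,\tau)=\langle a,c\rangle+\tau|a|\,\chi\!\left(\frac{\tau}{|a|}\right),\qquad\Psi(c,\tau)=\frac12(\tau-|c|)^2\,\chi\!\left(\frac\tau{|c|}-1\right).$$

A term containing $\chi$ is set to zero when its denominator vanishes. Each such term is positively homogeneous of degree two and is $C^2$ away from the origin of its own variables. Hence $\nabla\Phi$ and $\nabla\Psi$ have a common Lipschitz constant $L\ge1$, independent of $\ell$.

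Let $\sigma=1-1/\ell$ and $\gamma=1/(2L)$. With $\gamma'\in(0,\gamma]$ to be chosen in Step 3, put

$$\varphi(\zeta)=\gamma\Phi(a_1,c,\tau)+\frac\sigma2\sum_{j=2}^\ell\langle a_j,a_{\ell+2-j}\rangle,\qquad\psi(\zeta)=\gamma'\Psi(c,\tau)+\frac\sigma2\sum_{j=1}^\ell\langle a_j,a_{\ell+1-j}\rangle .$$

In each function the two parts involve disjoint variables, so both gradients are $\sigma$-Lipschitz. Lemma 2 provides $f$ and $g$ with $R_f=\nabla\varphi$ and $R_g=\nabla\psi$. The unique saddle point is the origin.

**Step 2: Scheme Y is fast.** Write $R_gR_f\zeta=(a^+,c^+,\tau^+)$. We have $\nabla\Phi(a_1,0,0)=(0,a_1,|a_1|)$, and $\nabla\Psi$ vanishes on the cone $\tau=|c|$. Compare $\zeta$ with $(a,0,0)$. Since $\gamma\nabla\Phi$ and $\gamma'\nabla\Psi$ are $\frac12$-Lipschitz,

$$a_j^+=\sigma^2a_{j+1}\quad(j<\ell),\qquad|a_\ell^+|\le\tfrac12\|(c,\tau)\|,\qquad\|(c^+,\tau^+)\|\le\tfrac14\|(c,\tau)\| .$$

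Introduce the norm

$$\|\zeta\|_\diamond=\max\Big\{\max_j4^{j-1}|a_j|,\ 2\cdot4^{\ell-1}\|(c,\tau)\|\Big\}.$$

It satisfies $\frac{\sqrt3}2\|\zeta\|\le\|\zeta\|_\diamond\le\frac12 4^\ell\|\zeta\|$, and the preceding bounds give $\|R_gR_f\zeta\|_\diamond\le\frac14\|\zeta\|_\diamond$. Along every run of Y, therefore,

$$\|\zeta^{k+1}\|_\diamond\le\tfrac58\|\zeta^k\|_\diamond,\qquad\tfrac38\|\zeta^k\|_\diamond\le\|\Delta\zeta^{k+1}\|_\diamond\le\tfrac58\|\zeta^k\|_\diamond\qquad(k\ge1).$$

Using (18) and $\delta_2\le\delta_1$, we conclude that

$$\delta_{k+1}\le\frac2{\sqrt3}\left(\frac58\right)^k\cdot\frac83\cdot\frac{4^\ell}2\cdot\sqrt2\,\delta_2\le3\cdot4^\ell\left(\frac58\right)^k\delta_1 .$$

**Step 3: Scheme X has a slow run.** Set

$$\alpha=\frac{\pi}{2\ell+1},\qquad\theta=\ell^{-4/\ell},\qquad\nu=\theta e^{i\alpha},\qquad\nu_0=|1+\nu|-1 .$$

As $\ell\to\infty$, we have $\theta\to1$ and

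$$\theta-\nu_0=\frac{2\theta(1-\cos\alpha)}{1+\theta+|1+\nu|}\sim\frac{\alpha^2}4 .$$

Define $\zeta^0=(a,c,\tau)$ by

$$a_j=\frac1\sigma\left(\frac\nu{\sigma^2}\right)^{\ell-j},\qquad c=\frac\gamma\nu,\qquad\tau=\frac\gamma{\nu_0}.$$

The number $D=\tau-|c|=\gamma(1/\nu_0-1/\theta)$ is positive and of exact order $\ell^{-2}$. Choose

$$\gamma'=\frac{\ell^{-4}\sigma^{1-2\ell}}{2\gamma D\sin(\alpha/2)} .$$

This is of order $1/\ell$, so $\gamma'\le\gamma$ for large $\ell$.

For large $\ell$, the cutoff in $\Psi$ equals $1$ near $(c,\tau)$. Hence $R_g\zeta^0=(\tilde a,\tilde c,\tilde\tau)$, where

$$\tilde a_j=\sigma a_{\ell+1-j},\qquad\tilde a_1=1,\qquad\tilde c=-\gamma'De^{-i\alpha},\qquad\tilde\tau=\gamma'D .$$

The cutoff in $\Phi$ equals $1$ near $(1,\tilde c,\tilde\tau)$, so $\nabla\Phi(1,\tilde c,\tilde\tau)=(\tilde c+\tilde\tau,1,1)$. Because $(\pi-\alpha)/2=\ell\alpha$, the first coordinate of $R_fR_g\zeta^0$ is

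$$\gamma\gamma'D(1-e^{-i\alpha})=2\gamma\gamma'D\sin(\alpha/2)\,e^{i(\pi-\alpha)/2}=\sigma^{1-2\ell}\nu^\ell=\nu a_1 .$$

For $2\le j\le\ell$, its $j$th coordinate is $\sigma^2a_{j-1}=\nu a_j$. Its last two coordinates are $\gamma=\nu c$ and $\gamma=\nu_0\tau$. With $\vartheta=(1+\nu)/2$, it follows that

$$\zeta^1=(\vartheta a,\vartheta c,|\vartheta|\tau).$$

The functions $\varphi$ and $\psi$ are positively homogeneous of degree two and invariant under a common rotation of the complex coordinates. So $R_f$ and $R_g$ commute with the linear map $(a,c,\tau)\mapsto(\vartheta a,\vartheta c,|\vartheta|\tau)$. Each step of this run thus applies that map to $\zeta^k$, $y^k$, and $\lambda^k$. Consequently $\delta_{k+1}=|\vartheta|^k\delta_1$, and $\delta_1>0$ since $\vartheta\ne1$. Finally,

$$|\vartheta|\ge\frac{1+\theta\cos\alpha}2\ge1-\frac{2\ln\ell}\ell-\frac{\alpha^2}4\ge1-\frac{3\ln\ell}\ell .\qquad\square$$

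**Corollary 14.** *Let $K$ be a sufficiently large integer, and let $2^{-K/4}\le\epsilon\le1/K$. There is a problem as in Theorem 13 on which*

$$N_{\rm Y}(\epsilon)\le K,\qquad N_{\rm X}(\epsilon)>\frac{K\ln(1/\epsilon)}{25\ln K}.$$

*This holds for classical ADM. It also holds for CPPA and APGM with $r=s=1+h$, for all sufficiently small $h>0$ depending on $K$ and $\epsilon$. Hence (16) is sharp up to a constant factor in this range.*

*Proof.* Take $\ell=\lfloor K/6\rfloor$ and $k_0=\lfloor K\ln(1/\epsilon)/(25\ln K)\rfloor$. For large $K$, Theorem 13 gives

$$\rho_{\rm Y}(K)\le3\left(\tfrac58\,2^{1/3}\right)^K<2^{-K/4}\le\epsilon,\qquad\rho_{\rm X}(k_0)\ge e^{-4k_0\ln\ell/\ell}>\epsilon .$$

It remains to show that both strict inequalities persist for $P=Q=hI$ with small $h$. For X, this follows because finitely many iterates of the slow run depend continuously on $h$.

For Y, suppose that there are runs with $\delta_{K+1}>\epsilon\delta_1$ along a sequence $h\to0$. By homogeneity, normalize $\|z^0\|=1$. Pass to a subsequence on which $(x^0,\lambda^0,\sqrt h\,y^0)$ converges. The iterates $w^k$, $k\ge1$, depend on $y^0$ only through $hy^0\to0$. They therefore converge to a run of classical ADM, with residuals $\bar\delta_k$, and

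$$\delta_{K+1}\to\bar\delta_{K+1},\qquad\delta_1^2\to\bar\delta_1^2+\|\lim\sqrt h\,y^0\|^2 .$$

The second limit is positive. Indeed, if $\bar\delta_1=0$, then $(x^0,\lambda^0)\to0$ by uniqueness of the saddle point, and the last term equals $1$. Passing to the limit in $\delta_{K+1}>\epsilon\delta_1$ now contradicts the bound $\rho_{\rm Y}(K)<\epsilon$ for classical ADM. □

At $\epsilon=2^{-K/4}$, one order needs at most $K$ iterations and the other needs order $K^2/\ln K$. Exchanging $f$ and $g$ reverses the roles, so neither CPPA nor APGM dominates the other.

## 6. Concluding Remarks

Under Assumption 3, the two orders of proximal ADM and the matching proximal ALM follow the same trajectory up to a bounded number of initial step lengths. This applies in particular to CPPA, APGM, and the Chambolle-Pock method. At high accuracy the two orders can nevertheless have very different linear rates. For large $K$ and $2^{-K/4}\le\epsilon\le1/K$, the bound (16) gives the largest possible effect up to a constant factor.

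The numerical constants have not been optimized, and we have not shown that (16) is sharp for $\epsilon<2^{-K/4}$. Relaxed multiplier steps, varying penalties, and sweeps over three or more blocks are not covered by the present proofs.
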